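# On the faithful discretization of continuous-time relaxation labeling processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a digital simulation of a continuous-time relaxation labeling process returns a labeling that the process itself would return from a nearby initial assignment. For symmetric compatibilities, the answer depends on the coordinates in which one integrates.

Apply a Runge–Kutta method of order $\nu$ to the *logarithms* of the label probabilities in the standard (replicator) model, with step $h\le c/\rho$, where $\rho$ is an explicit bound on the supports. We prove that every strictly ambiguous orbit stays for all time within Kullback divergence $C(\rho h)^{2\nu}$ per object of an exact trajectory, and has the same limit. The constants depend only on the method, and no hyperbolicity is assumed.

If the method is applied to the probabilities themselves, as is customary, no such bound exists. We construct symmetric integer matrices, with one object and $m$ labels, on which every Runge–Kutta method converges to a wrong labeling from most initial assignments once $m$ is large. This happens for all steps from the usual upper limit down to the reciprocal of a tower of exponentials of height proportional to $m$. For Euler's method and the classical fourth-order method, a similar failure occurs in the maximum clique problem started at the barycenter.

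*Keywords:* Relaxation labeling processes; Replicator equations; Runge–Kutta methods; Shadowing; Maximum clique

## 1. Introduction

Relaxation labeling processes solve labeling problems by adjusting a vector of label probabilities according to a matrix of compatibility coefficients [1,2]. With analog circuits in mind, Torsello and Pelillo [3] studied two such processes in continuous time, the *standard* and the *normalized* model. They simulated them by Euler's method and by the classical fourth-order Runge–Kutta method, on the working assumption that the latter reproduces the global behavior of the differential equations. When the compatibilities were symmetric, their schemes nearly always agreed.

A simulation cannot always be expected to reach the same limit as the process, because the initial assignment may lie close to the boundary of a basin. It is reasonable, however, to ask that it follow the exact trajectory of some *nearby* initial assignment. This property is known as shadowing. How small must the step be to guarantee it?

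The existing theory gives little guidance. Error bounds for a common starting point grow exponentially with time; see Ref. [4] for the replicator equation. Elkabetz and Cohen [5] showed that, for some gradient flows, the step must indeed be exponentially small in the time horizon. Bounds valid for all time are known near hyperbolic equilibria [6] and for gradient-like Morse–Smale systems [7]. The closest work is that of Orvieto and Lucchi [8], who proved shadowing for gradient descent under strong convexity and near hyperbolic saddles. The constants in these results depend on the system, for example through a spectral gap, and labeling problems often have no such gap. Falniowski and Mertikopoulos [9] found qualitative differences between discretizations of the replicator equation at large steps.

In this paper we answer the question, in the symmetric case, for two ways of applying an arbitrary Runge–Kutta method.

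The first is to integrate the logarithms of the probabilities, as is done for assignment flows [10]. For the standard model we prove that every strictly ambiguous orbit is shadowed for all time, at the full order of the method, with a bound per object that depends only on the method and on $\rho h$ (Theorems 4.2 and 4.3). With Euler's method, this says that the exponential weights algorithm in a polymatrix game with symmetric compatibilities always follows an exact replicator trajectory to its limit. The proof uses an indefinite quadratic form that increases along any pair of trajectories. Such forms were used in hyperbolic dynamics by Lewowicz [11]. Here the compatibility matrix itself supplies one, without any hyperbolicity.

The second way is to integrate the probabilities themselves, as in Ref. [3]. In this case the step required in the worst case is smaller than the reciprocal of any elementary function of the problem size (Theorem 5.4), whatever the order of the method and whether it is explicit or implicit. The construction borrows from Refs. [12,13] the idea of leading a learning process along a chain of increasingly suppressed actions. Those papers bound the time needed to reach an approximate equilibrium. We use the chain to magnify a discretization error until it changes the limit.

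Sections 2 and 3 fix the notation. Sections 4 and 5 treat the two kinds of discretization, Section 6 applies the negative result to cliques, and Section 7 concludes.

## 2. Consistency and the continuous-time models

There are $n$ objects and $m$ labels. An *assignment* $p=(p_1,\dots,p_n)$ consists of one probability vector on the labels for each object. It is *strictly ambiguous* if all its entries are positive. The compatibility matrix $R=(r_{ij}(\lambda,\mu))$ is nonzero and non-negative, and throughout the paper it is symmetric: $r_{ij}(\lambda,\mu)=r_{ji}(\mu,\lambda)$.

The support vector is $q=Rp$, and we write $u_i=p_i\cdot q_i$. The average local consistency is $A(p)=p\cdot Rp$. An unambiguous assignment is *strictly consistent* if the label of each object has strictly larger support than its other labels. The standard and normalized models are, respectively,

$$\dot p_i(\lambda)=p_i(\lambda)\,(q_i(\lambda)-u_i),\tag{1}$$

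$$\dot p_i(\lambda)=p_i(\lambda)\,(q_i(\lambda)-u_i)/u_i .\tag{2}$$

When $n=1$ they differ only by a change of time.

Every trajectory of (1) converges to a point. For $n=1$ this is due to Losert and Akin [14]. In general, the substitution $p=z^2$ turns (1) into the gradient flow of a polynomial on a product of spheres, and trajectories of analytic gradient flows on compact analytic manifolds converge [15].

Put
$$M_{ij}=\max_{\lambda,\mu}r_{ij}(\lambda,\mu),\qquad \rho=\max_i\sum_jM_{ij}.$$
Then $0\le q_i(\lambda)\le\rho$ and $0\le A\le n\rho$. We compare assignments by the Kullback divergence
$$I(p,p')=\sum_{i,\lambda}p_i(\lambda)\log\frac{p_i(\lambda)}{p'_i(\lambda)}.$$
With $|v|^2=\sum_i\|v_i\|_1^2$, Pinsker's inequality reads $|p-p'|^2\le2I(p,p')$.

Call a vector $v$ *tangent* if every block $v_i$ sums to zero. For tangent $v,v'$ we may subtract $M_{ij}/2$ from each block of $R$ without changing $v\cdot Rv'$. Hence

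$$|v\cdot Rv'|\le\sum_{i,j}\frac{M_{ij}}2\|v_i\|_1\|v'_j\|_1\le\frac\rho4\,(|v|^2+|v'|^2).\tag{3}$$

## 3. Two ways of discretizing the models

A Runge–Kutta method for $\dot z=F(z)$ takes the step
$$Z_l=z+h\sum_ja_{lj}F(Z_j),\qquad z^+=z+h\sum_lb_lF(Z_l),\qquad\text{where }\sum_lb_l=1 .$$
It has order $\nu$ if its local error is $O(h^{\nu+1})$ for all smooth $F$. For an implicit method we take the solution of the stage equations near $z$, whose existence is checked below.

The *direct discretization* applies the method to (1) or (2). Direct Euler for (2), with $h=1$, is the classical scheme of Rosenfeld, Hummel and Zucker [1].

For the alternative, let $\sigma_i(y)(\lambda)=e^{y_i(\lambda)}/\sum_\mu e^{y_i(\mu)}$. The strictly ambiguous trajectories of (1) are exactly the curves $p=\sigma(y)$ with

$$\dot y=R\,\sigma(y).\tag{4}$$

The *logarithmic discretization* applies the method to (4), producing $y^0,y^1,\dots$, and returns $p^k=\sigma(y^k)$. For Euler's method this is the exponential weights update

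$$p_i^{k+1}(\lambda)\ \propto\ p_i^k(\lambda)\,e^{h\,q_i^k(\lambda)}.\tag{5}$$

## 4. The properties of logarithmic discretizations

### 4.1. A shadowing lemma

We first consider curves which obey (4) except that their supports are computed from a slightly wrong assignment.

**Lemma 4.1.** *Let $Y(t)$, $t\ge0$, be continuous and satisfy $\dot Y=R\pi(t)$, where $\pi(t)$ is a piecewise continuous curve of assignments. Put $P=\sigma(Y)$, and suppose that*
$$\int_0^\infty I(\pi(t),P(t))\,dt\le\varepsilon .$$
*Then there is a strictly ambiguous trajectory $p(t)$ of (1) such that $I(p(t),P(t))\le\frac32\rho\varepsilon$ for all $t\ge0$, and $I(p(t),P(t))\to0$.*

**Proof.** Since $R$ is symmetric, we can write $R=LJL^{T}$, with $J$ diagonal and having entries $\pm1$. Split vectors as $v=(v^+,v^-)$ according to these signs. For a given vector $a$, let $v(t)$ solve
$$\dot v=JL^T\big(\sigma(Y+Lv)-\pi\big),\qquad v(0)=(a,0).$$
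The right-hand side is bounded and globally Lipschitz in $v$. The curve $y=Y+Lv$ solves (4), so $p=\sigma(y)$ solves (1).

Now $y-Y$ equals $\log p-\log P$ up to one constant per object, and $p-\pi$ is tangent. Therefore

$$\frac d{dt}\,\frac{|v^+|_2^2-|v^-|_2^2}{2}=(y-Y)\cdot(p-\pi)=I(p,P)+I(\pi,p)-I(\pi,P).\tag{6}$$

The second equality is the three-point identity for divergences [16].

Fix $T>0$. The map $a\mapsto a-v^+(T)$ is continuous and bounded, so it has a fixed point by Brouwer's theorem. For this choice of $a$ we have $v^+(T)=0$ and $v^-(0)=0$. Integrating (6) gives
$$\tfrac12|a|_2^2+\tfrac12|v^-(T)|_2^2+\int_0^T\big(I(p,P)+I(\pi,p)\big)\,dt\le\varepsilon .$$
The chosen vectors $a$ are thus bounded independently of $T$. Take a limit point as $T\to\infty$. By continuous dependence on bounded time intervals, the corresponding trajectory satisfies

$$\int_0^\infty\big(I(p,P)+I(\pi,p)\big)\,dt\le\varepsilon .\tag{7}$$

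It remains to pass from an integral bound to a uniform one. Put $E=I(p,P)$ and $f=\log(P/p)$, so that $E=\sum p\,(e^f-1-f)$, where the sum runs over all objects and labels and has non-negative terms. Differentiating $E=-\sum pf$, we obtain
$$\dot E=(P-p)\cdot R\pi-\sum p\,(q-u)f=(P-p)\cdot R(\pi-p)+\sum p\,(e^f-1-f)(q-u).$$
By (3), Pinsker's inequality and $|q_i(\lambda)-u_i|\le\rho$,
$$|\dot E|\le\tfrac\rho2\big(E+I(\pi,p)\big)+\rho E .$$
So by (7), $E$ is integrable and has total variation at most $\frac32\rho\varepsilon$. Both assertions follow. □

### 4.2. Euler's method

**Theorem 4.2.** *Let $R$ be symmetric and $0<h\le2/\rho$. For every strictly ambiguous orbit $p^k$ of (5) there is a trajectory $p(t)$ of the standard model such that*
$$I(p(kh),p^k)\le\tfrac38\,n\,(\rho h)^2\qquad\text{for all }k\ge0,$$
*and the two converge to the same labeling.*

**Proof.** For $0\le s<h$, put $Y(kh+s)=y^k+sq^k$ and $\pi(kh+s)=p^k$. The function $s\mapsto I(p^k,\sigma(y^k+sq^k))$ is convex and vanishes at $0$. Its integral over $[0,h]$ is therefore at most $\frac h2I(p^k,p^{k+1})$.

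We sum these terms by the usual ascent argument (cf. [13, Proposition 3.2]). Let $\Delta=p^{k+1}-p^k$. Then
$$h\,q^k\cdot\Delta=I(p^k,p^{k+1})+I(p^{k+1},p^k),$$
while (3) gives $|\Delta\cdot R\Delta|\le\rho I(p^{k+1},p^k)$. Since $h\le2/\rho$,
$$A(p^{k+1})-A(p^k)=2q^k\cdot\Delta+\Delta\cdot R\Delta\ge\frac2h\,I(p^k,p^{k+1}).$$
Thus Lemma 4.1 applies with $\varepsilon=h^2n\rho/4$. The limits agree because $p(t)$ converges and $I(p(kh),p^k)\to0$. □

### 4.3. Methods of arbitrary order

**Theorem 4.3.** *For every Runge–Kutta method of order $\nu\ge1$ there are constants $c,C>0$, depending only on the method, with the following property. Let $R$ be symmetric and $0<h\le c/\rho$. For every orbit $p^k$ of the logarithmic discretization there is a trajectory $p(t)$ of the standard model such that*
$$I(p(kh),p^k)\le C\,n\,(\rho h)^{2\nu}\qquad\text{for all }k\ge0,$$
*and the two converge to the same labeling.*

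**Proof.** By rescaling time we may assume $\rho=1$. In this proof $C$ denotes varying constants that depend only on the method. Consider one step, and write $y=y^k$, $p=p^k$, $q=Rp$. For complex vectors define
$$\|v\|_p^2=\sum_{i,\lambda}\frac{|v_i(\lambda)|^2}{p_i(\lambda)},\qquad [z]_p^2=\sum_i\operatorname{Var}_{p_i}(z_i),\qquad V=[q]_p^2 .$$
We shall show that the step contributes at most $Ch^{2\nu+1}V$ to the integral in Lemma 4.1, and that it increases $A$ by at least $hV$.

*Basic inequalities.* For tangent $v$, the Cauchy–Schwarz inequality gives $|z\cdot v|\le[z]_p\|v\|_p$. Moreover,

$$[Rv]_p\le\|v\|_p .\tag{8}$$

Indeed, $\|(Rv)_i\|_\infty\le\sum_jM_{ij}\|v_j\|_1$, we have $|v|\le\|v\|_p$, and the symmetric matrix $(M_{ij})$ has norm at most one.

For complex $z$ with $\|z\|_\infty\le1/10$, the function $\sigma(y+z)$ is holomorphic and satisfies

$$|\sigma(y+z)|\le2p\ \text{ entrywise},\qquad\|\sigma(y+z)-p\|_p\le2[z]_p .\tag{9}$$

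To see this, note that within a block $\sigma(y+z)/p=e^z/\mathbb E_{p_i}e^z$. The denominator has modulus at least $0.89$, and $\operatorname{Var}e^z\le e^{1/5}\operatorname{Var}z$.

*The local error.* Allow a complex step $\zeta$. The stage increments and the exact increment solve
$$z_l=\zeta\sum_ja_{lj}R\sigma(y+z_j),\qquad z(\zeta)=\int_0^\zeta R\sigma(y+z(s))\,ds .$$
On the polydisc $\|z\|_\infty\le1/10$, the map $z\mapsto R\sigma(y+z)$ is bounded and Lipschitz in the maximum norm, with absolute constants. Picard iteration therefore gives unique solutions in this polydisc, holomorphic on a disc $|\zeta|\le c_0$ that depends only on the method.

By (8) and (9), $[R\sigma(y+z)]_p\le\sqrt V+2[z]_p$. After decreasing $c_0$, it follows that

$$[z_l]_p\le C|\zeta|\sqrt V,\qquad[z(\zeta)]_p\le C|\zeta|\sqrt V .\tag{10}$$

Consider the tangent vector
$$e(\zeta)=\zeta\sum_lb_l\,\sigma(y+z_l)-\int_0^\zeta\sigma(y+z(s))\,ds .$$
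By (9) and (10), on the disc we have $\|e\|_p\le C\sqrt V$ and, entrywise, $|e|\le Cp$. But $e$ is the local error of the method for the equation $\dot\tau=\sigma(y+R\tau)$, $\tau(0)=0$, so it vanishes to order $\nu+1$ at $\zeta=0$. The maximum principle, applied to $e(\zeta)/\zeta^{\nu+1}$, gives

$$\|e(h)\|_p\le Ch^{\nu+1}\sqrt V,\qquad|e(h)|\le Ch^{\nu+1}p .\tag{11}$$

*The interpolating curve.* For $0\le s<h$ put
$$Y(kh+s)=y+z(s)+\frac sh\,Re(h),\qquad\pi(kh+s)=\sigma(y+z(s))+\frac{e(h)}h .$$
Then $\dot Y=R\pi$, and $Y$ joins $y^k$ to $y^{k+1}$. If $c$ is small, (11) shows that $\pi$ is an assignment, and that both $\sigma(y+z(s))$ and $P=\sigma(Y)$ are within a factor $2$ of $p$ in each entry. Apply (9) at the base point $\sigma(y+z(s))$, and then (8). This gives $\|\pi-P\|_p\le C\|e(h)\|_p/h$. Hence

$$I(\pi,P)\le\sum\frac{(\pi-P)^2}{P}\le Ch^{2\nu}V .\tag{12}$$

*The increase of $A$.* Write $d=y^{k+1}-y=hq+d'$ and $\Delta=p^{k+1}-p$. We have $\|d\|_\infty\le Ch$, and by (8)–(10),
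$$[d']_p\le Ch^2\sqrt V,\qquad\|\Delta\|_p\le Ch\sqrt V .$$
Furthermore,
$$d\cdot\Delta=\int_0^1[d]^2_{\sigma(y+sd)}\,ds\ge e^{-2\|d\|_\infty}[d]_p^2\ge(1-Ch)h^2V .$$
Since $|d'\cdot\Delta|\le Ch^3V$ and $|\Delta\cdot R\Delta|\le Ch^2V$, for small $c$ we obtain
$$A(p^{k+1})-A(p^k)=2q\cdot\Delta+\Delta\cdot R\Delta\ge(2-Ch)hV\ge hV .$$

The sum of $hV$ over all steps is thus at most $n$. By (12), Lemma 4.1 applies with $\varepsilon=Cnh^{2\nu}$, and we conclude as in Theorem 4.2. □

Symmetry cannot be dropped from these theorems. In matching pennies the trajectories of (1) are periodic, whereas the non-stationary orbits of (5) approach the boundary [17].

## 5. The properties of direct discretizations

Near an unambiguous labeling, a direct discretization makes a small relative error in the growth rates of the unlikely labels. This error persists while the assignment is almost at rest. We shall make the process rest for a very long time, and then let the accumulated error decide a race between three labels.

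Throughout this section $n=1$. We write $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$.

### 5.1. The compatibility matrix

Let $K\ge3$ and $\gamma\in[0,1]$. The labels are the *rungs* $0,1,\dots,K$ and three *rivals* $w_1,w_2,w_3$, which we regard as lying above all the rungs. Define a symmetric matrix $g$ by
$$\begin{aligned}
g(j,k)&=\min(j,k)-\max(|j-k|-1,0)&&\text{for rungs }j,k,\\
g(w_r,k)&=g(K,k)-r&&\text{for }k<K,\\
g(w_r,K)&=K+2r,\\
g(w_r,w_{r'})&=K&&\text{for }r\ne r',\\
g(w_r,w_r)&=K+7,
\end{aligned}$$
with two exceptions:
$$g(w_2,0)=g(K,0)-1,\qquad g(w_2,w_2)=K+7+\gamma .$$
The first exception gives $w_2$ a head start. The second is needed only in Section 6.

The entries of $g$ lie in $[-K-2,K+8]$, and each rival is strictly consistent. For $0\le k<K$, a direct check gives

$$g(k+1,\mu)-g(k,\mu)\ \begin{cases}=-1,&\mu<k,\\=0,&\mu=k,\\\in[1,10],&\mu>k.\end{cases}\tag{13}$$

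The compatibility coefficients are $Q+g(\lambda,\mu)$, for a large constant $Q$. Denote assignments by $x$. Up to the time scale, both models read
$$\dot x_\lambda=x_\lambda f_\lambda(x),\qquad f_\lambda(x)=\omega(x)\big((gx)_\lambda-x\cdot gx\big).$$
For the standard model $\omega=1$, and the step in this equation is $z=h$. For the normalized model $\omega=Q/(Q+x\cdot gx)$ and $z=h/Q$.

Call a continuous, piecewise smooth, strictly ambiguous curve $x(t)$ *regular* if, for all labels $\lambda,\lambda'$,

$$\frac d{dt}\log\frac{x_\lambda}{x_{\lambda'}}=\sum_\mu\theta_{\lambda\lambda'\mu}(t)\,\big(g(\lambda,\mu)-g(\lambda',\mu)\big)\,x_\mu,\qquad\tfrac12\le\theta_{\lambda\lambda'\mu}\le2 .\tag{14}$$

Trajectories of the standard model are regular, with $\theta=1$. Put $G_r=\log(x_{w_r}/x_K)$. For a Runge–Kutta method, let $\Psi(\zeta)$ be its stability function, that is, the factor by which one step multiplies a solution of $\dot x=x$ when the step is $\zeta$.

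**Lemma 5.1.** *For every Runge–Kutta method there are constants $C_0,C$ with the following property. If $Q\ge C_0K$ and $0<z\le1/Q$, then the direct discretization preserves strict ambiguity, and each strictly ambiguous orbit consists of the values of a regular curve at times $0,z,2z,\dots$. Along this curve,*

$$|\dot G_r+\alpha_r|\le CK(1-x_{K-1}),\qquad|\dot G_r-\beta_r|\le CK(1-x_K).\tag{15}$$

*Here*
$$\alpha_r=-\frac{\log\Psi(-r\omega_1z)}z,\qquad\beta_r=\frac{\log\Psi(2r\omega_2z)}z,$$
*and $\omega_1,\omega_2\in[0.9,1.1]$ are the values of $\omega$ at the unambiguous labelings $K-1$ and $K$.*

**Proof.** On the simplex, $f_\lambda$ is bounded by $O(K)$ and has Lipschitz constant $O(K)$ in the $\ell_1$ norm. For large $C_0$, the stage equations at $x$ therefore define a contraction on the set of stage assignments $X_l$ with $|X_l-x|\le x/2$ entrywise. Their solution satisfies $X_l(\lambda)=x_\lambda(1+O(zK))$.

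Put $\zeta^\lambda=(zf_\lambda(X_l))_l$. Given these numbers, the stage equations for coordinate $\lambda$ are linear. With $a=(a_{lj})$, they yield
$$x_\lambda^+=x_\lambda\Phi(\zeta^\lambda),\qquad\Phi(\zeta)=1+b^T\operatorname{diag}(\zeta)\big(\mathrm{Id}-a\operatorname{diag}(\zeta)\big)^{-1}\mathbf 1 .$$
The function $\Phi$ does not depend on $\lambda$. It has value $1$ and gradient $b$ at the origin, and $\Phi(\zeta,\dots,\zeta)=\Psi(\zeta)$. In particular $x^+>0$. By the mean value theorem,
$$\begin{aligned}\log\frac{\Phi(\zeta^\lambda)}{\Phi(\zeta^{\lambda'})}&=z\sum_l\big(b_l+O(zK)\big)\,(f_\lambda-f_{\lambda'})(X_l)\\&=z\sum_\mu\big(1+O(K/Q)\big)\big(g(\lambda,\mu)-g(\lambda',\mu)\big)x_\mu .\end{aligned}$$
Interpolate the logarithms of the ratios $x_\lambda/x_{\lambda'}$ linearly in time. During a step each coordinate changes by a factor $1+O(zK)$, so (14) holds when $C_0$ is large.

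Finally, $f_K$ vanishes at both labelings $K-1$ and $K$, while $f_{w_r}$ takes the values $-r\omega_1$ and $2r\omega_2$ there. The $\ell_1$ distance from $X_l$ to the labeling $k$ is $O(1-x_k(t))$ throughout the step. The Lipschitz bounds for $f_\lambda$ and $\log\Phi$ now give (15). □

### 5.2. The behavior of regular curves

We write $x_{<k}$, $x_{>k}$, etc., for the total probability of the indicated labels. Thus $x_{>K}$ is the probability of the rivals. Call an assignment *$\delta$-admissible* if
$$x_{>0}\le1/1001,\qquad x_1\le\delta,\qquad x_\lambda\ge\delta^6\ \text{ for every }\lambda .$$

**Lemma 5.2.** *There is an absolute constant $\delta_0>0$ such that, for $\delta\le\delta_0$, every regular curve with a $\delta$-admissible start has times $s<T<T^*$ with the following properties.*

(a) *$s\ge\max\{\delta^{-1/2},\operatorname{tow}(K-1)\}$ and $T\ge e^{s/300}$.*

(b) *The occupation times satisfy*
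$$\int_0^{T^*}\!x_0\ge0.99\,\delta^{-1/2},\quad\int_0^T\!(1-x_{K-1})\le6s,\quad\int_T^{T^*}\!(1-x_K)\le1,\quad\int_0^{T^*}\!x_{>K}\le2 .$$

(c) *$\max_rG_r(T^*)=-\log100$. If $G_{r'}(T^*)\le-4000$ for both indices $r'\ne r$, then $x(t)$ converges to the labeling $w_r$.*

**Proof.** We take $\delta_0$ small enough for each inequality below. Put
$$\varphi_k=x_{k+1}/x_k,\qquad\ell_k=x_{<k}/x_k,\qquad\eta_k=x_{>k}/x_k .$$
From (13), (14) and the definition of $g$, for $0\le k<K$ we have

$$\tfrac12x_{>k}-2x_{<k}\le(\log\varphi_k)'\le U_k:=20x_{>k}-\tfrac12x_{<k},\tag{16}$$

$$x_K+\tfrac12x_{w_r}-6x_{<K}-12(x_{>K}-x_{w_r})\le G_r'\le12x_{\ge K}-\tfrac12x_{<K}.\tag{17}$$

All the functions $\log\varphi_j$ with $j\ge k$, and all the $G_r$, have derivative at most $U_k$. Since $\eta_k$ is a sum of nonempty products of the corresponding ratios,

$$(\log\eta_k)'\le U_k\quad\text{whenever }U_k\le0 .\tag{18}$$

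*Step 1: the initial phase.* Let $t_0=\delta^{-1/2}$. As long as $\eta_0\le1/100$, we have $U_k\le-1/4$ for $k\ge1$, and $(\log\varphi_0)'\le1/5$. Consequently,
$$x_{>1}/x_0=\varphi_0\eta_1\le10^{-3}e^{-t/20},\qquad(\log\varphi_0)'\le20\varphi_0+\tfrac1{50}e^{-t/20}.$$
Initially $\varphi_0\le1.001\delta$, and $1.001\exp(0.4+40\delta t_0)<2$. By continuity, $\varphi_0\le2\delta$ and $\eta_0<1/100$ throughout $[0,t_0]$. This gives the first estimate in (b), as we shall have $T^*>t_0$. It also gives
$$\eta_k(t_0)\le\delta^{-6}e^{-t_0/4}\le e^{-t_0/250}\le10^{-5}\qquad(1\le k<K).$$

*Step 2: the rungs are visited in order.* For $1\le k\le K$, let $T_k>t_0$ be the first time at which $\ell_k=1/100$. If $\ell_k\ge1/100$ and $\eta_k\le2\cdot10^{-5}$, then
$$U_k=\frac{20\eta_k-\ell_k/2}{1+\ell_k+\eta_k}\le-\frac1{250}.$$
By (18), for $1\le k<K$ the ratio $\eta_k$ decreases on $[t_0,T_k]$, and

$$\eta_k(t)\le e^{-t/250}\qquad(t_0\le t\le T_k).\tag{19}$$

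If $\ell_k\le1/50$, then (16) gives $(\log\varphi_j)'\ge1/4$ for every $j<k$. Hence

$$\ell_k(t)\le\tfrac1{100}e^{-(t-T_k)/4}\quad(t\ge T_k),\qquad\int_{T_k}^\infty x_{<k}\le\tfrac1{25}.\tag{20}$$

All the $T_k$ are finite, by induction. Indeed, suppose that $k=0$ or $T_k<\infty$. Then $x_{<k}$ is integrable and tends to zero, so (16) bounds $\varphi_k$ away from zero. Thus $x_{>k}$ is eventually bounded away from zero, and (16) gives $\varphi_k\to\infty$. It follows that $\ell_{k+1}=(1+\ell_k)/\varphi_k\to0$. Also $T_{k+1}>T_k$, by (19) and $\ell_{k+1}\ge1/\eta_k$.

*Step 3: the waiting times.* For $1\le k<K$ we claim that

$$(1/\eta_k)'\ge-40\qquad\text{on }[t_0,T_{k+1}].\tag{21}$$

Write $\eta_k=\varphi_k(1+\eta_{k+1})$. If $k<K-1$, then $\eta_{k+1}$ is decreasing on this interval, so $(\log\eta_k)'\le20\eta_k$. If $k=K-1$, then (16) and (17) give $(\log\eta_k)'\le32\eta_k$. This proves the claim.

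Since $\eta_k(T_{k+1})\ge100$, (19) and (21) imply
$$T_{k+1}-T_k\ge\frac{e^{T_k/250}-1}{40}\ge e^{T_k/300}.$$
As $T_1\ge2\cdot10^4$, induction gives $T_k\ge10^4\operatorname{tow}(k)$. We set $s=T_{K-1}$ and $T=T_K$, and (a) follows.

*Step 4: estimates up to time $T$.* By (20), $\int_0^\infty x_{<K-1}\le s+1$. We also have $\varphi_{K-1}(0)\ge\delta^6$ and $\varphi_{K-1}(T)\le101$. Integrating the lower bound in (16), we find
$$\int_0^Tx_{\ge K}\le4s+O(\log(1/\delta)).$$
This proves the second estimate in (b).

The upper bound in (17) now gives $G_r(t)\le-t/2+76s$ for $t\le T$. Together with Step 1, (19) and (21), this yields
$$x_{>K}(t)\le\begin{cases}10^{-3}e^{-t/20}&\text{on }[0,t_0],\\e^{-t/250}&\text{on }[t_0,s],\\2e^{-s/250}&\text{on }[s,400s],\\3e^{-t/4}&\text{on }[400s,T].\end{cases}$$
Therefore $\int_0^Tx_{>K}\le1$. Moreover, $G_r(T)\le-T/4$.

*Step 5: the race.* Let $T^*$ be the first time after $T$ at which $\max_rG_r=-\log100$. On $[T,T^*]$ we have $x_{<K}\le0.01$ and $x_{>K}\le0.03$, so (17) gives $G_r'\ge1/2$. Hence $T^*$ is finite, and $x_{>K}(t)\le0.03\,e^{-(T^*-t)/2}$ on this interval. With (20), this completes (b).

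Suppose now that the hypothesis of (c) holds. Put $\xi=(x_{>K}-x_{w_r})/x_{w_r}$, so that $\xi(T^*)\le200e^{-4000}$. As long as $\xi\le1/100$, (17) gives $G_r'\ge1/4$. Hence $x_K\le100e^{-(t-T^*)/4}$, and the integral of $x_{\le K}$ from $T^*$ onward is at most $401$. Comparing the rows of the rivals in (14), we also have
$$(\log\xi)'\le8x_{\le K}-\tfrac72x_{w_r}+16(x_{>K}-x_{w_r})\le8x_{\le K}-3x_{w_r}.$$
So $\log\xi$ increases by at most $3208$, and $\xi$ never reaches $1/100$. It follows that $x_{\le K}\to0$, and then that $\xi\to0$. □

### 5.3. The outcome of the race

The stability function is rational, so it is not the exponential. There are therefore an integer $d\ge1$ and a number $\kappa\ne0$ such that
$$\log\Psi(\zeta)=\zeta\big(1+\kappa\zeta^d+O(\zeta^{d+1})\big).$$
Euler's method has $\kappa=-1/2$, and the classical fourth-order method has $\kappa=-1/120$.

**Proposition 5.3.** *For $\delta\le\delta_0$, with $\delta_0$ a small absolute constant, the standard model converges to $w_2$ from every $\delta$-admissible assignment.*

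*For every Runge–Kutta method there are constants $C_0,\delta_1$ such that the following holds. If $Q\ge C_0K$, $\delta\le\delta_1$ and*
$$1/\operatorname{tow}(K-1)\le z\le1/Q,$$
*then the direct discretization of either model converges from every $\delta$-admissible assignment to $w_1$ if $\kappa<0$, and to $w_3$ if $\kappa>0$.*

**Proof.** For the continuous model put $\tau_\mu=\int_0^{T^*}x_\mu$. Integrate (14) with $\theta=1$, and use $|G_r(0)|\le6\log(1/\delta)$ and Lemma 5.2(b). This gives
$$\frac{G_r(T^*)}r=2\tau_K-\sum_{k<K}\tau_k+\frac{\tau_0}2\,\mathbf 1_{\{r=2\}}+O(\log(1/\delta)).$$
For $r=1,3$ it follows that
$$\frac{G_r(T^*)}r\le\frac{G_2(T^*)}2-\frac{\delta^{-1/2}}3\le-4000 .$$
By Lemma 5.2(c), the limit is $w_2$.

For the discretization, take $C_0$ large enough that $\beta_r\in[1,7]$. Integrate the first inequality of (15) over $[0,T]$ and the second over $[T,T^*]$. By Lemma 5.2(b),
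$$\frac{G_r(T^*)}{\beta_r}=T^*-T-\frac{\alpha_r}{\beta_r}\,T+O(Ks).$$
The expansion of $\log\Psi$ gives
$$\frac{\alpha_r}{\beta_r}=\frac{\omega_1}{2\omega_2}\Big[1-\kappa\,r^dz^d\big((2\omega_2)^d-(-\omega_1)^d\big)+O(z^{d+1})\Big],$$
where $(2\omega_2)^d-(-\omega_1)^d\ge0.7$. Let $r^*=1$ if $\kappa<0$, and $r^*=3$ if $\kappa>0$. For large $C_0$, the ratio $\alpha_r/\beta_r$ is smallest at $r^*$, by a margin of at least $cz^d$, where $c>0$ depends only on the method.

By Lemma 5.2(a), $z\ge1/s$, $K\le s$ and $T\ge e^{s/300}$. Since $G_{r^*}(T^*)<0$, for $r\ne r^*$ we obtain
$$\frac{G_r(T^*)}{\beta_r}\le-c\,s^{-d}e^{s/300}+O(s^2).$$
As $s\ge\delta^{-1/2}$, this is below $-4000$ when $\delta_1$ is small. Lemma 5.2(c) completes the proof. □

**Theorem 5.4.** *For every sufficiently large $m$ there is a symmetric compatibility matrix for one object and $m$ labels, with integer entries in $[m^2-m,m^2+m]$ and strictly consistent labelings $w_1,w_2,w_3$, together with a set $\Gamma_m$ of assignments, such that the following hold.*

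(i) *$\Gamma_m$ contains the barycenter and a fraction $1-O(1/m)$ of the volume of the simplex.*

(ii) *Both continuous models converge to $w_2$ from every assignment within $\ell_1$ distance $m^{-3}$ of $\Gamma_m$.*

(iii) *Fix any Runge–Kutta method, and let $m$ be large enough depending on the method. Then the direct discretization of either model converges to $w_1$ or $w_3$ from every point of $\Gamma_m$, for every step*
$$1/\operatorname{tow}(\lfloor m/3000\rfloor)\le h\le h_{\max}.$$
*Here $h_{\max}=1/\rho$ for the standard model and $h_{\max}=1$ for the normalized one.*

**Proof.** Take $K=\lfloor m/2000\rfloor$, $Q=m^2$ and $\gamma=0$. Replace rung $0$ by $m-K-3$ identical copies. Summing the probabilities of the copies turns the differential equations and the stage equations into those of Section 5.1. The contraction argument of Lemma 5.1 applies equally before the copies are summed.

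Let $\Gamma_m$ consist of the assignments with
$$x_{>0}\le1/1500,\qquad x_1\le\tfrac12m^{-1/2},\qquad p(\lambda)\ge2m^{-3}\ \text{ for all }m\text{ labels}.$$
It contains the barycenter. Under the uniform distribution on the simplex, $x_{>0}$ has mean $(K+3)/m$ and variance at most $1/m$. Each coordinate exceeds $t$ with probability $(1-t)^{m-1}$. Chebyshev's inequality and a union bound give (i).

Every assignment within distance $m^{-3}$ of $\Gamma_m$ is $m^{-1/2}$-admissible. For large $m$, the steps in (iii) satisfy $1/\operatorname{tow}(K-1)\le z\le1/Q$. Parts (ii) and (iii) now follow from Proposition 5.3. □

Part (iii) includes the classical relaxation scheme. By contrast, Theorem 4.2 and part (ii) show that the update (5) converges to $w_2$ from all of $\Gamma_m$ as soon as $h\le m^{-3}/\rho$.

## 6. An application to the maximum clique problem

Following Refs. [18,19], the experiments in Ref. [3] take the adjacency matrix of a graph as the compatibility matrix of a single object, and start at the barycenter. A clique is represented by the uniform distribution on its vertices. In this setting the discretization error can determine almost the whole size of the clique that is found.

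**Theorem 6.1.** *There is a constant $C$ such that, for all integers $K\ge C$ and $J\ge CK^2$, there is a graph with $N$ vertices, $J\le N\le CKJ$, on which the following hold for processes started at the barycenter.*

(i) *Both continuous models converge to the unique maximum clique, which has at least $N/C$ vertices.*

(ii) *The direct Euler and classical fourth-order discretizations of both models converge to a maximal clique with at most $CK$ vertices, for every step $h\in[1/\operatorname{tow}(K-2),1]$.*

**Proof.** Let $C_0\ge2$ be an integer which serves in Proposition 5.3 for both methods. Choose $Q\in\{C_0K,C_0K+1\}$ so that $H=Q+K+8$ is even, and put $\gamma=1-1/J$.

For $(\lambda,\mu)\ne(w_2,w_2)$, the number $t(\lambda,\mu)=K+8-g(\lambda,\mu)$ is an integer in $[1,H]$. For each $t\in\{1,\dots,H\}$ choose a set $D_t=-D_t\subseteq\mathbb Z_H$ with $t$ elements that contains $0$. This is possible because $H$ is even.

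To each label $\lambda$ assign a class of vertices $V_\lambda$, divided into $H$ cells indexed by $\mathbb Z_H$. The cells have size $2000(J+K+2)$ in $V_0$, size $J$ in $V_{w_2}$, and size $1$ in the other classes. Thus $N=2001H(J+K+2)$. Make $V_{w_2}$ a clique. For every other pair of classes, equal or not, join cell $a$ of $V_\lambda$ completely to cell $a'$ of $V_\mu$ exactly when $a-a'\notin D_{t(\lambda,\mu)}$.

Each vertex of $V_\lambda$ is then adjacent to a fraction $(Q+g(\lambda,\mu))/H$ of $V_\mu$. Hence assignments that are constant on the classes remain so under the models and under both explicit methods. The class probabilities obey the equations of Section 5.1, with $z=h/H$ for the standard model and $z=h/Q$ for the normalized one.

The barycenter is $\delta$-admissible with $\delta=1/(2001(J+K+2))$. For large $K$, the steps in (ii) satisfy $1/\operatorname{tow}(K-1)\le z\le1/Q$. By Proposition 5.3, the continuous models converge to the uniform distribution on $V_{w_2}$, and the discretizations to the uniform distribution on $V_{w_1}$.

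The set $V_{w_1}$ is a clique of size $H=O(K)$. It is maximal, since every other vertex misses one of its cells. The clique $V_{w_2}$ has size $HJ\ge N/4002$. Every cell outside $V_{w_2}$ is an independent set, so a clique has at most $H(K+3)$ vertices outside $V_{w_2}$. Each such vertex misses at least $J$ vertices of $V_{w_2}$. For large $C$ we have $J>H(K+3)$, so $V_{w_2}$ is the unique maximum clique. □

Taking $J$ of order $K^2$ shows that the required step can be as small as $1/\operatorname{tow}(\Omega(N^{1/3}))$. Taking $J=\operatorname{tow}(K-2)$ gives graphs on which the continuous process finds a clique of linear size, while these discretizations find one of size $O(\log^*N)$ for every step between $1/N$ and $1$. Here $\log^*$ denotes the iterated logarithm.

## 7. Conclusions

For symmetric compatibilities, the long-run reliability of a simulation of the standard model depends on the variables being integrated. In logarithmic variables, every Runge–Kutta method with a step below a fixed multiple of $1/\rho$ follows an exact trajectory for all time and returns its limit. The error per object is independent of the numbers of objects and labels, and of any spectral gap. In the original variables the same method may need a non-elementarily small step, even for a randomly chosen initial assignment.

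These results have limits. The positive theorems allow the initial assignment to move slightly, and they do not assert agreement from the same start. The negative theorems use exact ties among the coefficients, such as arise in adjacency matrices. They also concern limits: in our examples, a stopping rule with an ordinary tolerance would halt long before the process and its discretization separate.

Finally, identity (6) depends on all objects running on a common clock. We do not know whether a logarithmic discretization of the normalized model, with two or more objects, admits a comparable shadowing bound.
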